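# Learning Sparse Overlapping Sets from Small Tasks and its Application to Multiple Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression task with fewer measurements than relevant features says little about those features, but many such tasks together can reveal them. We study multiple support recovery, in which (1) each task draws its features from one of $\ell$ unknown sets of size $k$ among $d$ features, and (2) only $m<k$ linear measurements of each task are seen, with no indication of its set. The best known guarantee, $\tilde O(k^4\ell^4/m^4)$ tasks, requires disjoint sets and has no matching lower bound. We determine the number of tasks needed for approximate recovery of arbitrarily overlapping sets. For fixed $\ell\ge2$ it is of order
$$\frac{k^2}{m^2}\log\frac dk+\frac{k^3}{m^4}+\Big(\frac{k}{m^2}\Big)^{\lfloor\log_2\ell\rfloor+1},$$
and a polynomial-time estimator attains it. Overlap is therefore free for up to seven sets, and can cost a polynomial factor from eight sets on. For disjoint sets we also find the sharp dependence on $\ell$, outside a narrow range of $m$.

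## 1 Introduction

Multitask feature selection pools evidence from tasks that are too small to solve separately. The simplest model gives all tasks one support. Rao, Cox, Nowak and Rogers [1] proposed a looser one, in which features are arranged in overlapping sets and related tasks use similar, but different, features from those sets. Their SOSlasso takes the sets as input. When no side information such as brain anatomy supplies them, the sets have to be learned from the tasks.

In this paper we find how many tasks that takes when each task uses a single set. The upper bounds allow subgaussian designs, additive noise and sparsity within sets. The lower bounds hold already for noiseless Gaussian data. The three terms of the rate correspond to finding the features that are used at all, finding the span of the sets' indicator vectors, and identifying the sets inside that span.

### 1.1 Unknown Overlapping Sets

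Following Jacob, Obozinski and Vert [2], SOSlasso handles overlap by giving each feature one latent copy for every set that contains it. Among the copies, the sets are disjoint. We treat this duplication map as the unknown. The data show how often features occur together after their copies have been merged, and co-occurrences of order $i$ become visible after about $(k/m^2)^i$ tasks. The question is then the order at which merging can be undone. For disjoint sets it is two. In general it is $\lfloor\log_2\ell\rfloor+1$.

Several ingredients come from earlier work. The logarithm reflects the minimum size of a null design [3], and a similar fact is used to learn mixtures of subcubes [4]. Kong et al. [5] multiply estimates from separate parts of a task. Doss et al. [6] estimate Gaussian mixtures by finding a subspace and then matching moments. Moment matching is a standard source of lower bounds [7], and the likelihood kernel behind Section 5 is familiar from sparse regression [8].

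### 1.2 Multiple Support Recovery

For a single support, about $(k^2/m^2)\log d$ tasks are necessary and sufficient [9]. Ramesh, Murthy and Tyagi [10] introduced the problem with $\ell$ supports and showed that a spectral method approximately recovers disjoint supports from $\tilde O(k^4\ell^4/m^4)$ tasks. To our knowledge, both the optimal rate and the case of general overlaps have remained open.

Besides the rate in the abstract, we prove the following for disjoint sets, with constants independent of $\ell$.

| Regime | Number of tasks |
|---|---|
| $4\le m\le\sqrt k$ | $\Theta\big(\ell^2k^2\log(d/k)/m^2+\ell^2k^3\log\ell/m^4\big)$ |
| $C\sqrt{k\log\ell}\le m\le k/8$ | $\Theta\big(\ell k^2\log(d/k)/m^2\big)$ |
| $4\le m\le k$, polynomial time | $O\big(\ell^2k^2\log(d/k)/m^2+\ell^3k^2/m^2+\ell^3k^3/m^4\big)$ |

### 1.3 Organization

Section 2 sets up the model and shows which co-occurrences determine the sets. Section 3 analyzes an estimator for general overlaps, and Section 4 specializes to disjoint sets. Section 5 proves the lower bounds and states the main theorems. Four technical proofs are in the appendix.

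## 2 The Sparse Overlapping Sets Model

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\odot$ for the entrywise product. A *system* $\mathcal G=(G_1,\dots,G_\ell)$ is a list of $k$-element subsets of $[d]$. Throughout,
$$\ell\ge2,\qquad d\ge k\ell,\qquad m\le k,\qquad r:=\lfloor\log_2\ell\rfloor+1.$$

Fix $K\ge2$. We observe $n$ independent tasks $(\Phi,y)$, each generated as follows.

- A set $G$ is drawn uniformly from the list $\mathcal G$.
- Given this draw, $x\in\mathbb R^d$ vanishes outside $G$. The variables $\sqrt k\,x_a$, $a\in G$, are independent, with second moment $1$ and subgaussian norm at most $K$.
- The response is $y=\Phi x+\xi\in\mathbb R^m$. The rows of $\Phi$ are i.i.d., centered and isotropic. The entries of $\xi$ are i.i.d. and centered. Both have subgaussian norm at most $K$, and $(G,x)$, $\Phi$, $\xi$ are independent.

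A coefficient may vanish with constant probability, so tasks that share a set need not share a support. The *Gaussian model* is the case of standard Gaussian $\Phi$, centered Gaussian coefficients and $\xi=0$. Constants $C,c$ depend only on $K$ and on their subscripts.

**Definition 2.1.** Let
$$\operatorname{dist}(\mathcal G,\mathcal G')=\min_{\pi}\frac1{k\ell}\sum_{j=1}^\ell|G_j\triangle G'_{\pi(j)}|,$$
where $\pi$ ranges over permutations. For $\varepsilon\in(0,1)$, let $n^\star$ be the least $n$ for which some estimator achieves $\operatorname{dist}(\widehat{\mathcal G},\mathcal G)\le\varepsilon$ with probability at least $2/3$, for every system and every distribution above. Define $n^\star_{\rm disj}$ in the same way for systems of disjoint sets.

The *duplication matrix* $Z\in\{0,1\}^{d\times\ell}$ has columns $1_{G_j}$, so row $a$ lists the copies of feature $a$. Let $R\le\ell$ be its largest row sum. The co-occurrence tensors are
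$$M_i(\mathcal G)=\frac1\ell\sum_{j=1}^\ell\Big(\frac{1_{G_j}}{\sqrt k}\Big)^{\otimes i},\qquad M=(M_1,\dots,M_r).$$
In particular $M_2=ZZ^T/(k\ell)$. Table 1 shows that $M_1$ and $M_2$ do not determine overlapping sets.

| System | Sets containing $1$ | Containing $1,3$ | Containing $1,3,5$ |
|---|---|---|---|
| $135,\ 146,\ 236,\ 245$ | 2 | 1 | 1 |
| $235,\ 145,\ 136,\ 246$ | 2 | 1 | 0 |

*Table 1: Two systems on six features that agree on all singletons and pairs.*

**Lemma 2.2.** Let $N=\lceil(2\ell/\varepsilon)\log(2\ell^2)\rceil$. If $\operatorname{dist}(\mathcal G,\mathcal G')>\varepsilon$, then
$$\|M(\mathcal G)-M(\mathcal G')\|\ge\gamma:=(2\ell^2N^r)^{-1/2}.$$

**Proof.** Let $W$ be the union of the $2\ell$ sets, so $k\le|W|\le2k\ell$. Draw $N$ independent uniform features from $W$, and record for each set its membership pattern in $\{0,1\}^N$. With probability at least $1-\ell^2(1-\varepsilon/2\ell)^N\ge1/2$, every pair with $|G_j\triangle G'_{j'}|>\varepsilon k$ has different patterns. In that event the two multisets of patterns differ, since otherwise matching equal patterns would give distance at most $\varepsilon$.

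Their difference is a nonzero signed measure $\nu$ of total mass zero on at most $2\ell$ points. While two support points remain, choose a coordinate that is not constant on the remaining points and keep the smaller side. After at most $\lfloor\log_2 2\ell\rfloor=r$ steps, one point remains. The indicator of the resulting subcube is a polynomial of degree at most $r$ with nonzero $\nu$-integral. Hence some nonconstant monomial of degree at most $r$ has nonzero integral.

There are at most $N^r$ such monomials. So for some $i\le r$, at least a fraction $1/(2N^r)$ of the tuples in $W^i$ lie in different numbers of sets in the two systems. Each such tuple contributes at least $\ell^{-2}k^{-i}$ to $\|M_i(\mathcal G)-M_i(\mathcal G')\|^2$, and $|W|^i\ge k^i$. ∎

## 3 Error Bounds with General Overlaps

Let $2\le q\le m/2$. Take $2q$ disjoint blocks of $b=\lfloor m/2q\rfloor$ measurements from a task, and put $\rho=k/b$, so that $1\le\rho\le4qk/m$. Block $i$, with data $(\Phi_i,y_i)$, gives the vector $u^{(i)}=\Phi_i^Ty_i/b$, whose mean given $x$ is $x$. For $i\le q$ define
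$$w^{(i)}=k\,u^{(2i-1)}\odot u^{(2i)},\qquad Y_i=k^{-i/2}\,w^{(1)}\otimes\dots\otimes w^{(i)}.$$
Given $(G,x)$, the $w^{(i)}$ are i.i.d. with mean $k\,x\odot x$. Thus $w:=w^{(1)}$ satisfies $\mathbb E[w\mid G]=1_G$.

**Lemma 3.1.** For every unit vector $v$, unit tensor $A$ and $i\le q$:

(a) $\|\langle w-1_G,v\rangle\|_{L^8}\le C\rho$.

(b) $\mathbb E\langle Y_i,A\rangle^2\le C_q(1+\rho^2/k)^i$.

(c) $\|\mathbb EY_i-M_i\|^2\le C_q/k$. Moreover, $\mathbb EY_2-M_2$ is diagonal, is supported on $\bigcup_jG_j$, and has entries of size at most $CR/(k\ell)$.

The proof is in the appendix. We will use the median-of-means estimator. For $\delta\le1/2$, it estimates the mean of a variable of variance at most $s^2$ to within $\beta$, with probability $1-\delta$, from $C(1+s^2/\beta^2)\log(1/\delta)$ copies.

**Lemma 3.2.** Let $\eta\in(0,1)$. From $C_\eta\ell^2\rho^2\log(d/k)$ tasks one can compute a set $U$ of size $p=\min(d,2k\ell)$ that, with probability at least $0.95$, misses at most $\eta k$ features of $\bigcup_jG_j$.

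**Proof.** The mean of $w_a$ is at least $1/\ell$ on the union and zero elsewhere. Its variance is at most $C\rho^2$. Estimate each mean to within $1/(4\ell)$, with failure probability $\eta k/(20d)$. By Markov's inequality, with probability $0.95$ at most $\eta k$ estimates fail. Then at most $p$ estimates exceed $1/(2\ell)$, and these include every accurate estimate on the union. Let $U$ index the $p$ largest estimates. ∎

The next lemma recovers the column space of the duplication matrix.

**Lemma 3.3.** Let $\eta\in(0,1)$ and $k\ge C_\eta$. From
$$C_\eta\big[\ell^2\rho^2\log(d/k)+\ell^3(\rho^2+\rho^4/k)\big]$$
tasks one can compute, in polynomial time, an orthogonal projection $P$ of rank $\ell$ such that, with probability at least $0.9$,
$$\|(I-P)ZZ^T\|_{\rm op}\le\eta kR.$$

The projection comes from a truncated average of $Y_2$ on $U\times U$. The details are in the appendix. Finally, we need a version of minimum-distance selection [11].

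**Lemma 3.4.** Let $\mathcal C$ be a finite subset of a Euclidean space that contains a point within $\beta$ of $\theta$. Suppose $\|\mathbb EY-\theta\|\le\beta$ and $\operatorname{Var}\langle Y,v\rangle\le s^2$ for all unit $v$. From $C(1+s^2/\beta^2)\log(2|\mathcal C|)$ copies of $Y$ one can choose $\hat c\in\mathcal C$ with $\|\hat c-\theta\|\le7\beta$, with probability at least $0.95$.

**Proof.** For every normalized difference $v$ of two points of $\mathcal C$, compute an estimate $e_v$ of $\langle\mathbb EY,v\rangle$. By a union bound, all are accurate to within $\beta$ with probability $0.95$. Let $\hat c$ minimize $\max_v|e_v-\langle c,v\rangle|$. The point $c^*$ nearest to $\theta$ has objective at most $3\beta$, so $\hat c$ does too. Taking $v$ parallel to $\hat c-c^*$ gives $\|\hat c-c^*\|\le6\beta$. ∎

**Theorem 3.5.** If $k\ge C_{\ell,\varepsilon}$ and $m\ge2r$, then
$$n^\star\le C_{\ell,\varepsilon}\Big[\frac{k^2}{m^2}\log\frac dk+\frac{k^3}{m^4}+\Big(\frac k{m^2}\Big)^r\Big].$$
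For fixed $\ell$ and $\varepsilon$, the estimator runs in polynomial time.

**Proof.** Take $q=r$, $\beta=\gamma/8$ and $\eta=\beta^2/(8\ell r^3)$, and compute $P$ from Lemma 3.3. Since $1_{G_j}1_{G_j}^T\preceq ZZ^T$,
$$\|(I-P)1_{G_j}\|^2\le\eta k\ell\qquad\text{for every }j.$$

Take a $\sqrt{\eta k}$-net, of size $C_{\ell,\varepsilon}$, of the ball of radius $\sqrt k$ in the range of $P$. For each $j$, some net point $v$ has $\|v-1_{G_j}\|^2\le2\eta k\ell$. Let $A(v)$ index the $k$ largest entries of $v$. Among indicators of $k$-sets, $1_{A(v)}$ is nearest to $v$, so
$$\|1_{A(v)}-1_{G_j}\|\le2\|v-1_{G_j}\|\le\sqrt{8\eta k\ell}.\tag{1}$$

The candidates are all $\ell$-tuples of sets $A(v)$. For unit vectors, $\|f^{\otimes i}-g^{\otimes i}\|\le i\|f-g\|$. So some candidate has its $M$ within $r^{3/2}\sqrt{8\eta\ell}=\beta$ of $M(\mathcal G)$.

Apply Lemma 3.4 to fresh tasks, with $Y=(Y_1,\dots,Y_r)$. By Lemma 3.1, the bias is at most $\beta$ and $s^2\le C_r(1+k/m^2)^r$. Hence $C_{\ell,\varepsilon}(1+k/m^2)^r$ tasks give a candidate with $\|M(\widehat{\mathcal G})-M(\mathcal G)\|\le7\beta<\gamma$. By Lemma 2.2 it is within $\varepsilon$ of $\mathcal G$.

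The total failure probability is at most $0.15$. The number of candidates is constant, and every tensor inner product used is a sum of products of vector inner products. ∎

## 4 Error Bounds with Disjoint Sets

We now track the dependence on $\ell$. In this section $R=1$ and $q=2$.

**Lemma 4.1.** Let $\mathcal G,\mathcal G'$ be disjoint systems at distance $\Delta$, and let $a_j=\max_{j'}|G_j\cap G'_{j'}|$. Then
$$k\ell\Delta\le4\sum_j(k-a_j),\qquad\frac{\Delta}{2\ell}\le\|M_2(\mathcal G)-M_2(\mathcal G')\|^2\le\frac{2\Delta}\ell.$$

**Proof.** The indices with $a_j>k/2$ have distinct maximizers. Match them, at cost $2(k-a_j)$ each, and match the others arbitrarily, at cost at most $2k\le4(k-a_j)$ each. This proves the first claim. Next,
$$(k\ell)^2\|M_2(\mathcal G)-M_2(\mathcal G')\|^2=2\sum_j\Big(k^2-\sum_{j'}|G_j\cap G'_{j'}|^2\Big).$$
The inner sum is at most $ka_j$, which gives the lower bound. For the upper bound, keep only the terms of an optimal matching and use $k^2-s^2\le2k(k-s)$. ∎

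When $m$ is well above $\sqrt k$, a single task can test a proposed set.

**Lemma 4.2.** For a fixed $k$-set $A$ and $\delta\in(0,1)$,
$$\mathbb P\Big(\big|\langle w,1_A\rangle-|A\cap G|\big|>\delta k\ \Big|\ G\Big)\le C\exp(-c\delta^2m^2/k).$$

The proof is in the appendix.

**Theorem 4.3.** Let $k\ge C_\varepsilon$ and $m\ge4$. The following numbers of tasks suffice for disjoint systems.

(a) $C_\varepsilon\ell^2\big[k^2\log(d/k)/m^2+k^3\log\ell/m^4\big]$, if $m\le\sqrt k$.

(b) $C_\varepsilon\ell k^2\log(d/k)/m^2$, if $m\ge C_\varepsilon\sqrt{k\log\ell}$.

(c) $C_\varepsilon\big[\ell^2k^2\log(d/k)/m^2+\ell^3k^2/m^2+\ell^3k^3/m^4\big]$, in time polynomial in all parameters.

**Proof.** (a) Compute $U$ from Lemma 3.2 with $\eta=\varepsilon/256$. The candidates are the disjoint systems inside $U$, of which there are at most $(\ell+1)^{2k\ell}$. Replacing the missed features by unused features of $U$ gives a candidate within $2\eta/\ell$ of $\mathcal G$.

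Put $\beta^2=\varepsilon/(128\ell)$. By Lemma 4.1, this candidate has its $M_2$ within $\beta$ of $M_2(\mathcal G)$. By Lemma 3.1, $Y_2$ has squared bias at most $C/(k\ell)\le\beta^2$ and directional variance at most $Ck^2/m^4$. Lemma 3.4, applied to $C_\varepsilon\ell^2k^3\log\ell/m^4$ fresh tasks, returns a candidate at distance at most $2\ell(7\beta)^2<\varepsilon$.

(b) Put $\delta=\varepsilon/16$. Say that a system *explains* a task if $\langle w,1_A\rangle\ge(1-\delta)k$ for one of its sets $A$. Output any disjoint system that explains all but at most $\delta n$ tasks. By Lemma 4.2 and Markov's inequality, $\mathcal G$ qualifies with probability $0.99$.

Since $n\ge C\ell/\delta^2$, with probability $0.99$ the empirical distribution of the hidden labels is within $\delta/2$ of uniform in total variation. Condition on such labels, and let $\operatorname{dist}(\mathcal G,\mathcal G')>\varepsilon$. By Lemma 4.1, more than $2\delta\ell$ indices have $a_j<(1-2\delta)k$. At least $3\delta n/2$ tasks carry these labels.

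By Lemma 4.2, $\mathcal G'$ explains each of these tasks independently, with probability at most
$$C\ell e^{-c\delta^2m^2/k}\le e^{-c_\varepsilon m^2/k}.$$
To qualify it must explain at least $\delta n/2$ of them. This has probability at most $2^ne^{-c_\varepsilon\delta nm^2/(2k)}\le e^{-c'_\varepsilon nm^2/k}$. A union bound over at most $(ed/k)^{k\ell}$ systems proves (b).

(c) Apply Lemma 3.3 with $\eta=\varepsilon/16$. Here $\Pi=ZZ^T/k$ is an orthogonal projection of rank $\ell$. Since the ranks agree,
$$\|P-\Pi\|_{\rm op}=\|(I-P)\Pi\|_{\rm op}\le\eta,\qquad\|P-\Pi\|^2\le2\ell\eta^2.$$
For $a\in G_j$, row $a$ of $k\Pi$ is $1_{G_j}$. Let $A_a$ index the $k$ largest entries in row $a$ of $P$. The first inequality in (1) gives
$$\sum_j\sum_{a\in G_j}|A_a\triangle G_j|\le8\eta^2k^2\ell.$$
So all but at most $4\eta\ell$ of the sets $G_j$ have some $A_a$ with $|A_a\cap G_j|\ge(1-\eta)k$.

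Keep $A_a$ if $\langle1_{A_a},P1_{A_a}\rangle\ge(1-3\eta)k$. Since $\langle1_A,\Pi1_A\rangle=\sum_j|A\cap G_j|^2/k$, each set just described is kept, and each kept set shares at least $(1-4\eta)k$ features with some $G_j$.

Choose a maximal family of kept sets with pairwise intersections below $k/2$. It has exactly one member for each $G_j$ that is represented. Pad it to $\ell$ sets arbitrarily. Its distance from $\mathcal G$ is at most $8\eta+2\cdot4\eta=\varepsilon$. ∎

## 5 Lower Bounds and Main Results

Put $\kappa=m^2/k$. We first study an auxiliary model, in which $x$ is uniform on the unit sphere of $\mathbb R^G$ and
$$y=\lambda\Phi x+\sqrt{1-\lambda^2}\,\xi,$$
with $\Phi,\xi$ standard Gaussian and $0<\lambda<1$.

Our bounds on mutual information will not depend on $\lambda$. They extend to $\lambda=1$, because relative entropy is lower semicontinuous under weak convergence. They then extend to the Gaussian model by data processing: multiplying $y$ by an independent copy of $\sqrt{\chi_k^2/k}$ produces that model.

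Let $Q$ be the law under which all entries of $(\Phi,y)$ are independent standard Gaussians. Let $L_G$ be the density, relative to $Q$, of an auxiliary task with set $G$. Norms and inner products of functions are taken in $L^2(Q)$. Write $[s]_j=s(s+2)\cdots(s+2j-2)$, with $[s]_0=1$.

**Lemma 5.1.** There is an expansion $L_G=\sum_{j\ge0}L_G^j$, where $L_G^0=1$ and $L_G^j$ is a polynomial of degree at most $4j$. Terms with different $j$ are orthogonal, also for different sets, and
$$\langle L_G^j,L_{G'}^j\rangle=\omega_j\frac{[\,|G\cap G'|\,]_j}{[k]_j},\qquad\omega_j\ge0.\tag{2}$$
Let $q\ge1$, $k\ge16q+12$ and $m\le k/8$. Then $\sum_j\omega_j\le Ce^\kappa$. If also $\kappa\le1$, then $\sum_{j\ge q}\omega_j\le C_q\kappa^q$.

The proof is in the appendix.

**Lemma 5.2.** Let $q,k,m$ be as in Lemma 5.1. Draw $\mathcal G$ from a family of systems on which $M_1,\dots,M_{q-1}$ are constant. Let $\mathcal I$ be the mutual information between $\mathcal G$ and $n$ tasks from the Gaussian model.

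(a) If $\kappa\le1$, then $\mathcal I\le C_qn\kappa^q$.

(b) If $\kappa\le1$ and the systems are disjoint, then $\mathcal I\le C_qn\kappa^q/\ell$.

(c) If $\kappa\ge1$, then $\mathcal I\le Cn\kappa$.

**Proof.** We work in the auxiliary model. A task has law $\mathbb P_{\mathcal G}$, with density $L=\ell^{-1}\sum_{G\in\mathcal G}L_G$. Define $L^j$ by the same average. For any fixed law $Q'$,
$$\mathcal I\le n\max_{\mathcal G}\mathrm{KL}(\mathbb P_{\mathcal G}\,\|\,Q').$$
With $Q'=Q$, the divergence is at most $\log\|L\|^2\le\kappa+C$. This proves (c).

Now let $\kappa\le1$ and $F=\sum_{j<q}L^j$. We claim that $F$ is the same for all systems in the family. Let $\nu$ be the difference of the uniform measures on two of them. By (2), the squared distance between their terms $L^j$ is a linear combination of the numbers
$$\iint|G\cap G'|^i\,d\nu(G)\,d\nu(G'),\qquad0\le i\le j.$$
For $i=0$ this vanishes. For $1\le i<q$ it equals $k^i$ times the squared distance between the two tensors $M_i$, so it vanishes too. This proves the claim.

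Put $\alpha=1/\ell$ in case (b) and $\alpha=1$ in case (a). Since $[0]_j=0$ for $j\ge1$, Lemma 5.1 gives
$$\|F-1\|^2\le C\alpha\kappa,\qquad\|L-F\|^2\le C_q\alpha\kappa^q.$$

The function $F$ may be negative, so we replace it by $H=\max(F,1/2)$. For every $i\ge1$ we have $0\le H-F\le|2(F-1)|^i$. Gaussian hypercontractivity states that $\|f\|_{L^{2q}}\le(2q-1)^{\deg f/2}\|f\|$ for polynomials $f$. Taking $i=2q$ and $i=q$, we obtain
$$1\le z:=\mathbb E_QH\le1+C_q(\alpha\kappa)^q,\qquad\|H-F\|^2\le C_q(\alpha\kappa)^q.$$

Let $Q'$ have density $H/z$. Jensen's inequality and the identity $\mathbb E_Q[L^2/H]=\mathbb E_Q[(L-H)^2/H]+2-z$ give
$$\mathrm{KL}(\mathbb P_{\mathcal G}\,\|\,Q')\le\log z+\log\mathbb E_Q\frac{L^2}H\le(z-1)+2\|L-H\|^2\le C_q\alpha\kappa^q.\qquad∎$$

We use Fano's inequality in the following form. Suppose every estimate is within $\varepsilon$ of prior mass at most $p_0\le1/2$. By data processing, success with probability $2/3$ requires
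$$\mathcal I\ge\mathrm{KL}\big(\mathrm{Ber}(2/3)\,\|\,\mathrm{Ber}(p_0)\big)\ge c\log(1/p_0).\tag{3}$$

**Theorem 5.3 (disjoint sets).** Let $\varepsilon\le1/50$ and $k\ge C_\varepsilon$. With constants depending only on $\varepsilon$ and $K$,
$$n^\star_{\rm disj}\asymp\begin{cases}\dfrac{\ell^2k^2}{m^2}\log\dfrac dk+\dfrac{\ell^2k^3}{m^4}\log\ell,&4\le m\le\sqrt k,\\[3mm]\dfrac{\ell k^2}{m^2}\log\dfrac dk,&C_\varepsilon\sqrt{k\log\ell}\le m\le k/8.\end{cases}$$
The lower bounds hold in the Gaussian model. The second lower bound holds for all $\sqrt k\le m\le k/8$.

**Proof.** The upper bounds are Theorem 4.3. For $k\ell\le D\le d$, draw $\mathcal G$ uniformly from the ordered disjoint systems in $[D]$. Their number is at least
$$\binom D{k\ell}(\ell!)^k\ge\Big(\frac D{k\ell}\Big)^{k\ell}\ell^{k\ell/2}\ge(D/k)^{k\ell/2}.$$
A system within $\varepsilon$ of a given estimate is specified by a permutation and at most $\varepsilon k\ell$ changed entries of a $D\times\ell$ binary matrix. So there are at most $\ell!\,(eD/\varepsilon k)^{\varepsilon k\ell}$ such systems. Using $D/k\ge\ell\ge2$ and $k\ge20$,
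$$\log\frac1{p_0}\ge k\ell\Big[\Big(\frac12-\frac1k-\varepsilon\Big)\log\frac Dk-\varepsilon\log\frac e\varepsilon\Big]\ge\frac{k\ell}4\log\frac Dk.$$

Take $D=d$ and $q=1$. Lemma 5.2 and (3) give $n\ge ck\ell^2\log(d/k)/\kappa$ if $\kappa\le1$, and $n\ge ck\ell\log(d/k)/\kappa$ if $\kappa\ge1$.

Next take $D=k\ell$. Every system then partitions $[k\ell]$, so $M_1$ is constant and we may take $q=2$. For $\kappa\le1$ this gives $n\ge ck\ell^2\log\ell/\kappa^2$. ∎

**Theorem 5.4 (overlapping sets).** Let $\varepsilon\le1/(25r)$, $k\ge C_{\ell,\varepsilon}$ and $2r\le m\le k/8$. With constants depending only on $\ell$, $\varepsilon$ and $K$,
$$n^\star\asymp\frac{k^2}{m^2}\log\frac dk+\frac{k^3}{m^4}+\Big(\frac k{m^2}\Big)^{\lfloor\log_2\ell\rfloor+1}.$$
The upper bound is attained in polynomial time, and the lower bound holds in the Gaussian model.

**Proof.** The upper bound is Theorem 3.5. If $\kappa\ge1$, the first term dominates and Theorem 5.3 gives the lower bound. If $\kappa\le1$, Theorem 5.3 gives the first two terms. For the third, we generalize Table 1.

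Take disjoint blocks $B_i^0,B_i^1$, $i\le r$, of size $\lfloor k/r\rfloor$, and a further block $B$ of size $k-r\lfloor k/r\rfloor$. For $\sigma\in\{0,1\}^r$ let
$$G_\sigma=B\cup B_1^{\sigma_1}\cup\dots\cup B_r^{\sigma_r}.$$
One system uses the $2^{r-1}\le\ell$ strings of even parity, and the other uses those of odd parity. Complete both with the same $\ell-2^{r-1}$ disjoint sets on unused features. This takes at most $k\ell$ features.

On any $r-1$ coordinates, both parity classes are uniformly distributed. So the two systems have the same $M_1,\dots,M_{r-1}$.

Each even set differs from every set of the other system in at least $2\lfloor k/r\rfloor$ features. Since $2^r>\ell$, the distance between the systems exceeds $\lfloor k/r\rfloor/k\ge1/(2r)>2\varepsilon$. The uniform prior on the pair therefore has $p_0=1/2$. Lemma 5.2 with $q=r$ and (3) give $n\ge c_r\kappa^{-r}$. ∎

For $\ell\le7$ and $\kappa\le1$, the third term is at most $k^3/m^6$, so overlapping sets are as easy as disjoint ones. For $\ell=8$, constant $m$ and $d$ polynomial in $k$, disjoint sets need order $k^3$ tasks and overlapping sets need order $k^4$. Each further doubling of $\ell$ raises the latter exponent by one.

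## 6 Conclusions and Extensions

We have determined the sample complexity of approximate multiple support recovery for any fixed number of overlapping sets, and given an efficient estimator that attains it. The cost of overlap is set by the order of co-occurrence needed to recover the duplication matrix.

Some questions remain when $\ell$ grows. For disjoint sets, we have not located the change from $\ell^2$ to $\ell$ inside the range $\sqrt k<m<C\sqrt{k\log\ell}$, and the polynomial-time bound has a worse dependence on $\ell$ than the optimal one. Exact recovery, and tasks that draw on several sets at once, are natural next cases.

## 7 Appendix

### 7.1 Proof of Lemma 3.1

Write $e=u^{(1)}-x$, $e'=u^{(2)}-x$, $\mu=k\,x\odot x$ and $s_x=1+\|x\|$. Each fixed moment of $s_x$ and of $\|\mu\|^2/k$ is bounded by a constant. Given $x$, the variable $\langle e,h\rangle$ is an average of $b$ independent centered variables with subexponential norm at most $Cs_x\|h\|$. So, conditionally on $x$,
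$$\|\langle e,h\rangle\|_{L^8}\le Cs_x\|h\|/\sqrt b.\tag{4}$$

**(a)** Decompose
$$w-1_G=(\mu-1_G)+k\,x\odot(e+e')+k\,e\odot e'.\tag{5}$$
Given the draw of $G$, the first term has independent centered subexponential entries, so it contributes at most $C$.

By (4), the second contributes at most $Cks_x\|v\odot x\|/\sqrt b$ given $x$. Minkowski's inequality bounds the $L^{16}$ norm of $\|v\odot x\|$ by $C/\sqrt k$. By Hölder's inequality, the unconditional contribution is at most $C\sqrt\rho$.

For the third, apply (4) to $e$ with $h=v\odot e'$, and then to each coordinate of $e'$. This gives $Cs_x^2\rho$ given $x$, and $C\rho$ unconditionally.

**(b)** Let $\Gamma_x=\mathbb E[ww^T\mid x]$. The same conditional bounds, with $k\|v\odot x\|^2\le\|\mu\|$, give
$$\|\Gamma_x\|_{\rm op}\le C\big(\|\mu\|^2+\rho s_x^2\|\mu\|+\rho^2s_x^4\big)\le C\big(\|\mu\|^2+\rho^2s_x^4\big).$$
By conditional independence,
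$$\mathbb E\langle Y_i,A\rangle^2=k^{-i}\,\mathbb E\langle A,\Gamma_x^{\otimes i}A\rangle\le k^{-i}\,\mathbb E\|\Gamma_x\|_{\rm op}^i\le C_q(1+\rho^2/k)^i.$$

**(c)** We have $\mathbb E[Y_i\mid G]=k^{-i/2}\mathbb E[\mu^{\otimes i}\mid G]$. This differs from $k^{-i/2}1_G^{\otimes i}$ only on tuples in $G^i$ with a repeated feature. There are at most $i^2k^{i-1}$ of these, and each difference is at most $C_qk^{-i/2}$. Averaging over $G$ proves the first claim. For $i=2$ these tuples are diagonal, and a feature lies in $G$ with probability at most $R/\ell$. ∎

### 7.2 Proof of Lemma 3.3

We use the following case of Tikhomirov's theorem [12]. Let $X\in\mathbb R^D$ be centered and isotropic, with $\mathbb E\langle X,v\rangle^8\le B_0$ for all unit $v$. For $n\ge2D$ independent copies, with probability at least $1-1/D$,
$$\Big\|\frac1n\sum_tX_tX_t^T-I\Big\|_{\rm op}\le C_{B_0}\Big(\frac{\max_t\|X_t\|^2}n+\sqrt{\frac Dn}\Big).$$

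**A consequence.** Suppose only that $\|X\|^2\le B$, that $\|\langle X,v\rangle\|_{L^8}\le s$ for unit $v$, and that $D\ge300$. Then for every $n$, with probability at least $0.98$,
$$\Big\|\frac1n\sum_tX_tX_t^T-\mathbb EXX^T\Big\|_{\rm op}\le C\Big(\frac{B+s^2D}n+s^2\sqrt{\frac Dn}\Big).\tag{6}$$
To see this, center $X$ by multiplying it by an independent sign. Let $g=(s^2I-\mathbb EXX^T)^{1/2}g_0$, with $g_0$ an independent standard Gaussian vector. Then
$$2XX^T=(X+g)(X+g)^T+(X-g)(X-g)^T-2gg^T.$$
For $n\ge2D$, apply the theorem to $(X+g)/s$, $(X-g)/s$ and $g_0$, and use that $\max_t\|g_{0,t}\|^2\le C(D+\log n)$ with probability $0.99$. For $n<2D$, the sum $\sum_tX_tX_t^T$ is dominated by the sum over $2D$ copies, whose norm is at most $C(B+s^2D)$ by the first case. Also $\|\mathbb EXX^T\|_{\rm op}\le2s^2D/n$. This proves (6).

**The estimator.** Compute $U$ from Lemma 3.2, with $\eta^2$ in place of $\eta$, and condition on its success. Set all coordinates outside $U$ to zero. Write $w'=w^{(2)}$ and
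$$\Lambda=\frac\ell\eta\Big(1+\frac{\rho^2}k\Big),\qquad\chi=\mathbf 1\{\|w\|^2+\|w'\|^2\le\Lambda p\rho^2\}.$$
Let $T$ be the average of $\chi\,ww'^T$ over $n\ge\eta^{-2}\ell^3(\rho^2+\rho^4/k)$ fresh tasks. Let $P$ project onto its top $\ell$ left singular vectors.

**Bias.** Lemma 3.1(a) bounds the $L^4$ norm of $\|w\|^2$ by $Cp\rho^2$, so $\mathbb P(\chi=0)\le C\Lambda^{-4}$. It also gives $\|\langle w,v\rangle\|_{L^8}^2\le C(k+\rho^2)$ for unit $v$. By Hölder's inequality, truncation changes the mean by at most
$$C(k+\rho^2)\Lambda^{-3}\le C\eta k/\ell$$
in operator norm.

Let $Z_U$ be $Z$ with the rows outside $U$ set to zero. By Lemma 3.1(c), $\mathbb Eww'^T$ is within $CR/\ell$ of $Z_UZ_U^T/\ell$. Moreover $\|Z\|_{\rm op}^2\le kR$ and $\|Z-Z_U\|^2\le\eta^2kR$. For $k\ge1/\eta$ it follows that
$$\|\mathbb ET-ZZ^T/\ell\|_{\rm op}\le C\eta kR/\ell.$$

**Fluctuation.** Put $\zeta=w-1_{G\cap U}$ and $\zeta'=w'-1_{G\cap U}$. The matrix $\chi(ww'^T-\zeta\zeta'^T)$ has expected squared Euclidean norm at most $Ckp\rho^2$. By Chebyshev's inequality, its average is within $C\sqrt{kp\rho^2/n}$ of its mean with probability $0.99$.

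The matrix $\chi\zeta\zeta'^T$ is a block of $XX^T$, where $X=\chi(\zeta,\zeta')\in\mathbb R^{2p}$. Apply (6) with $s=C\rho$ and $B=C\Lambda p\rho^2$. Since $p\le2k\ell$,
$$\|T-\mathbb ET\|_{\rm op}\le C\Big(\sqrt{\frac{kp\rho^2}n}+\frac{\Lambda p\rho^2}n+\rho^2\sqrt{\frac pn}\Big)\le\frac{C\eta k}\ell.$$

**Conclusion.** With probability at least $0.9$, the matrix $E=T-ZZ^T/\ell$ has $\|E\|_{\rm op}\le C\eta kR/\ell$. As $Z$ has rank at most $\ell$, the $(\ell+1)$-th singular value of $T$, which equals $\|(I-P)T\|_{\rm op}$, is at most $\|E\|_{\rm op}$. Therefore
$$\|(I-P)ZZ^T\|_{\rm op}\le2\ell\|E\|_{\rm op}\le C\eta kR.$$
Rescaling $\eta$ completes the proof. ∎

### 7.3 Proof of Lemma 4.2

With $u=u^{(1)}$ and the notation of Section 7.1,
$$\langle w,1_A\rangle/k=\|x_A\|^2+\langle e,x_A\rangle+\langle e',u_A\rangle.$$
By Bernstein's inequality, except with probability $Ce^{-c\delta^2k}$, the first term is within $\delta/3$ of $|A\cap G|/k$ and $\|x\|^2\le2$. Given such an $x$, Bernstein's inequality also gives
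$$\mathbb P(|\langle e,h\rangle|>t)\le2\exp\Big(-cb\min\Big\{\frac{t^2}{\|h\|^2},\frac t{\|h\|}\Big\}\Big).\tag{7}$$
So the second term exceeds $\delta/3$ in size with probability at most $2e^{-c\delta^2b}$.

Except with probability $Ce^{-cb}$, the responses of the first block have norm at most $C\sqrt b$, and its $b\times k$ design submatrix on $A$ has operator norm at most $C\sqrt k$ [13, Theorem 4.6.1]. Then $\|u_A\|\le C\sqrt{k/b}$. Since $e'$ is independent of $u$ given $x$, (7) shows that the third term exceeds $\delta/3$ in size with probability at most $2e^{-c\delta^2b^2/k}$. The lemma follows from $m/8\le b\le k$. ∎

### 7.4 Proof of Lemma 5.1

Let $h_i$ be the orthonormal Hermite polynomials, and let $\phi_a$ be the rows of $\Phi$. By Mehler's formula, the density of a task given the unit vector $x$ is
$$\prod_{a=1}^m\ \sum_{i\ge0}\lambda^ih_i(\langle\phi_a,x\rangle)\,h_i(y_a),$$
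with convergence in $L^2(Q)$. Let $J_x^i$ collect the terms whose indices sum to $i$. It is a polynomial of degree $2i$. Since $\mathbb E\,h_i(\langle\phi,x\rangle)h_{i'}(\langle\phi,x'\rangle)=\mathbf 1_{i=i'}\langle x,x'\rangle^i$,
$$\langle J_x^i,J_{x'}^{i'}\rangle=\mathbf 1_{i=i'}\,\lambda^{2i}\binom{m+i-1}i\langle x,x'\rangle^i.$$
Averaging over $x$ removes the odd $i$. Set $L_G^j=\mathbb E_xJ_x^{2j}$.

Let $x,x'$ be independent and uniform on the spheres of $\mathbb R^G$ and $\mathbb R^{G'}$, and let $s=|G\cap G'|$. Then $\langle x,x'\rangle$ has the law of $\tau\|x'_{G\cap G'}\|$, where $\tau$ is one coordinate of an independent uniform unit vector in $\mathbb R^k$. The moments of the beta distribution give $\mathbb E\|x'_{G\cap G'}\|^{2j}=[s]_j/[k]_j$. This proves (2), with
$$\omega_j=\lambda^{4j}\binom{m+2j-1}{2j}\mathbb E\tau^{2j}.$$

Now allow $q\ge0$ and put $\bar m=m+2q$. The Lagrange remainder for the series of $(1-t)^{-m}$ gives
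$$\sum_{j\ge q}\omega_j\le\bar m^{2q}\,\mathbb E\big[\tau^{2q}(1-|\tau|)^{-\bar m}\big].$$
The density of $\tau$ is at most $\sqrt k\,(1-t^2)^{(k-3)/2}$. Also $(1-|t|)^{-\bar m}\le e^{\bar m|t|}(1-t^2)^{-\bar m}$, and the hypotheses give $(k-3)/2-\bar m\ge k/4$. Substituting $t=v/\sqrt k$,
$$\sum_{j\ge q}\omega_j\le\Big(\frac{\bar m^2}k\Big)^q\int_{\mathbb R}v^{2q}\exp\Big(\frac{\bar m|v|}{\sqrt k}-\frac{v^2}4\Big)\,dv.$$
For $q=0$ the right side is at most $4\sqrt\pi\,e^\kappa$. For $\kappa\le1$ we have $\bar m/\sqrt k\le(1+2q)\sqrt\kappa\le1+2q$, so it is at most $C_q\kappa^q$. ∎
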